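\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{Thin plate regression splines are truly optimal in the limit,\\ except at degenerate scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thin plate regression splines (TPRS) are the default smoother of the \texttt{R} package \texttt{mgcv}. Wood (2003) established only a weak form of optimality for them. Bach (2026) identified the truncated Demmler-Reinsch basis (TDRB) as the truly optimal approximation and found that the two perform almost identically in simulations. We determine when TPRS match the optimum. We measure their loss by a deficiency, whose unit is the contribution of a single basis function. For every compactly supported design distribution whose support has a nonsingular polyharmonic Robin matrix, we prove that the deficiency tends to zero as the rank $k$ grows. For quasi-uniform designs it is $O(k^{-1/d})$. Thus TPRS attain the Kolmogorov width, the optimal smoother matrix error in every unitarily invariant norm and the maximal risk of the TDRB smoother, all with asymptotic constant one. The condition is sharp: on a Lipschitz domain with singular Robin matrix, TPRS do not attain the width. For sets with interior points this never happens in odd dimension, while in even dimension it happens for at least one and only finitely many choices of the unit of length. We also give a finite sample bound on the deficiency that can be computed together with the TPRS basis.
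\end{abstract}

\section{Weak and true optimality of low rank thin plate splines}

Consider responses $y_1,\dots,y_n$ observed at distinct inputs $x_1,\dots,x_n\in\R^d$, and fix an integer $m>d/2$. The thin plate spline \citep{duchon,wahba} minimizes
\begin{align}\label{pls}
\frac1n\sum_{i=1}^n\{y_i-f(x_i)\}^2+\lambda J(f),\qquad J(f)=\sum_{|\beta|=m}\frac{m!}{\beta!}\int_{\R^d}(D^\beta f)^2,
\end{align}
over the continuous functions with $J(f)<\infty$. Let $p=(p_1,\dots,p_M)^t$ be a basis of the space $\mathcal P_{m-1}$ of polynomials of degree less than $m$. We assume throughout that the matrix $T=n^{-1/2}\{p_j(x_i)\}$ has rank $M$. The radial basis function is
\begin{align*}
G(x)=c_{m,d}\|x\|^{2m-d}\log\|x\|\quad(d\text{ even}),\qquad G(x)=c_{m,d}\|x\|^{2m-d}\quad(d\text{ odd}),
\end{align*}
where $c_{m,d}$ makes $G$ a fundamental solution of $(-\Delta)^m$. We write $A=n^{-1}\{G(x_i-x_j)\}$.

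The minimizer of \eqref{pls} is a natural spline. We identify a natural spline $f$ with the vector $n^{-1/2}\{f(x_i)\}\in\R^n$, so that the design norm $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$ becomes the Euclidean norm. Every $f\in\R^n$ has a unique representation
\begin{align*}
f=T\alpha+A\delta,\qquad T^t\delta=0,\qquad\text{and then}\quad J(f)=\delta^tA\delta .
\end{align*}

Since the full problem costs $O(n^3)$ operations, one usually minimizes \eqref{pls} over a subspace of dimension $k\ll n$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$ with eigenvalues $|\mu_1|\ge\dots\ge|\mu_n|$. The thin plate regression splines (TPRS) of \citet{wood} use the space
\begin{align*}
\F_k=\{T\alpha+A\delta:\ \alpha\in\R^M,\ \delta\in\spn(u_1,\dots,u_k),\ T^t\delta=0\}.
\end{align*}
The truncation is chosen without regard to the constraint $T^t\delta=0$. Wood therefore called its optimality weak and asked whether one can do better. \citet{bach} showed that the optimum is obtained from $K=PAP$, where $P$ is the orthogonal projector onto $\ker T^t$. The polynomials and the leading $k-M$ eigenvectors of $K$ form a truncated Demmler-Reinsch basis (TDRB), which gives the best rank $k$ approximation of the smoother matrix and of the smoothness prior. In his simulations, however, the percentages of prior variance explained by TPRS and by the TDRB agree in all reported digits for $k\ge30$. He also points out that rigorous asymptotics appear much harder for TPRS.

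This leaves open how much is lost by using TPRS. The question concerns constants and lower order terms, so it cannot be settled by a rate of convergence. Perturbation bounds in terms of $\|A-K\|$ do not help, because this norm is of order one while the eigenvalues at the cutoff are typically of order $k^{-2m/d}$. The eigenvalues of a kernel matrix and of its centred version interlace \citep[see, e.g.,][]{honeine}, but interlacing does not locate $\F_k$. The theory of spectral truncation in \citet{amini} and \citet{xu} concerns the positive definite kernel that defines the penalty. Here that kernel corresponds to $K$, not to the indefinite matrix $A$.

The answer involves a phenomenon from potential theory. \citet{costabel} showed that the biharmonic single layer operator of a planar set fails to be invertible at a few \emph{degenerate scales}, and \citet{munnier} characterized these scales by a \emph{Robin matrix}. We show that the polyharmonic version of this matrix decides whether TPRS are truly optimal. Our contributions are the following:
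\begin{itemize}
\item We introduce a deficiency that controls all optimality criteria of \citet{bach} at once, and we bound it for TPRS in finite samples.
\item We prove that the deficiency of TPRS tends to zero whenever the support of the design is nondegenerate. No density, boundary regularity or separation of the inputs is needed.
\item We prove that TPRS are not asymptotically optimal on any degenerate Lipschitz domain, and we describe the degenerate scales for all $m$ and $d$.
\end{itemize}
Section~\ref{sec:def} treats finite samples and Section~\ref{sec:asy} contains the main theorems. Section~\ref{sec:emp} compares them with published simulations, and Section~\ref{sec:disc} concludes. All proofs are in Appendix~\ref{app}.

\section{The deficiency of a low rank smoother}\label{sec:def}

Let $M<k<n$ and let $\F$ be a $k$-dimensional space of natural splines that contains $\mathcal P_{m-1}$. We write $H_\F$ for the orthogonal projector onto $\F$, and $S_\lambda^\F$ for the smoother matrix obtained by minimizing \eqref{pls} over $\F$. Let $\gamma_1(\F)\le\dots\le\gamma_k(\F)$ be the eigenvalues of $J$ on $\F$ relative to $\|\cdot\|_n^2$. The first $M$ of them are zero. For the full space we write $S_\lambda$ and $\gamma_j$, and the orthonormal eigenvectors $\varphi_j$ form the Demmler-Reinsch basis. The TDRB space is $\F_k^\ast=\spn(\varphi_1,\dots,\varphi_k)$, with smoother matrix $S_\lambda^\ast$.

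The Courant-Fischer theorem gives $\gamma_j(\F)\ge\gamma_j$, with equality for the TDRB. Up to a common factor, the numbers $1/\gamma_j(\F)$, $j>M$, are the variances in the smoothness prior on $\F$. This motivates the next definition, whose name is borrowed from \citet{hodges}.

\begin{definition}
The deficiency of $\F$ is
\begin{align*}
D(\F)=\gamma_{k+1}\sum_{j=M+1}^k\Big\{\frac1{\gamma_j}-\frac1{\gamma_j(\F)}\Big\}\ \ge 0 .
\end{align*}
\end{definition}

So $D(\F)=1$ means that the loss, summed over the whole basis, equals the variance of the first discarded Demmler-Reinsch function. We also consider the worst case approximation error and the maximal risk,
\begin{align*}
\rho(\F)=\sup_{J(f_0)\le1}\ \min_{f\in\F}\|f_0-f\|_n^2,\qquad
\mathrm{Risk}(\F)=\sup_{J(f_0)\le L}\mathbb E\|\widehat f^{\F}_\lambda-f_0\|_n^2 .
\end{align*}
Here $\widehat f_\lambda^\F$ is the fit, and $y_i=f_0(x_i)+\epsilon_i$ with centred, uncorrelated errors of variance $\sigma^2$. The smallest possible value of $\rho$, which is the squared Kolmogorov width, is $\rho(\F_k^\ast)=1/\gamma_{k+1}$.

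\begin{proposition}\label{prop:def}
Let $D=D(\F)$. For all $\lambda,\sigma,L>0$ it holds:
\begin{enumerate}[i)]
\item Width: $1\le\gamma_{k+1}\rho(\F)\le1+D$.
\item Smoother matrix: the ordered singular values of $S_\lambda-S_\lambda^\F$ dominate those of $S_\lambda-S_\lambda^\ast$, and the differences sum to at most $D/(1+\lambda\gamma_{k+1})$. In particular, $\|S_\lambda-S_\lambda^\F\|\le(1+D)\|S_\lambda-S_\lambda^\ast\|$ in every unitarily invariant norm.
\item Explained prior variance:
\begin{align*}
\gamma_{k+1}\tr\{(H_{\F_k^\ast}-H_\F)K\}=\sum_{j=M+1}^n\Big|\frac{\gamma_{k+1}}{\gamma_j}-1\Big|\ \|(H_{\F_k^\ast}-H_\F)\varphi_j\|^2\le D .
\end{align*}
\item Risk: $|\mathrm{Risk}(\F)/\mathrm{Risk}(\F_k^\ast)-1|\le3D+\sqrt D$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:def}. \end{proof}

Part iii) also compares the spaces themselves. If $D$ is small, they differ appreciably only in Demmler-Reinsch functions whose eigenvalues are nearly tied with the cutoff.

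We now turn to TPRS. Put $q_j=T^tu_j\in\R^M$ and $\theta=|\mu_{k+1}|$. For $\theta>0$ define the $M\times M$ matrices
\begin{align}\label{BW}
B_k=\sum_{j=1}^k\frac{q_jq_j^t}{\mu_j},\qquad
W_k=\theta\sum_{j=1}^k\frac{q_jq_j^t}{\mu_j^2}+\frac1\theta\Big(T^tT-\sum_{j=1}^kq_jq_j^t\Big).
\end{align}
Let $\eta_k$ be the spectral radius of $B_k^{-1}W_k$. We set $\eta_k=\infty$ if $\theta=0$ or $B_k$ is singular.

\begin{theorem}\label{thm:finite}
For any inputs and any $M<k<n$ with $\eta_k<1$, the TPRS space has dimension $k$ and
\begin{align*}
D(\F_k)\le\frac{3M}2\,\frac{\eta_k}{1-\eta_k},\qquad \theta\,\gamma_{k+1}\le\frac1{1-\eta_k}.
\end{align*}
\end{theorem}
\begin{proof} See Appendix~\ref{app:finite}. \end{proof}

The number $\eta_k$ does not depend on the polynomial basis. Given the TPRS basis, it requires one more eigenvalue of $A$ and $O(nkM)$ further operations. Hence TPRS can be certified against the optimum without computing the TDRB.

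\section{Asymptotic optimality of TPRS}\label{sec:asy}

Let $\Omega\subset\R^d$ be a compact set on which no nonzero element of $\mathcal P_{m-1}$ vanishes identically.

\begin{definition}\label{def:robin}
The Robin matrix of $\Omega$ is the symmetric $M\times M$ matrix $R(\Omega)$ with
\begin{align*}
b^tR(\Omega)b=\inf\Big\{\sum_{i,j}a_ia_jG(z_i-z_j):\ \sum_ia_ip(z_i)=b\Big\},\qquad b\in\R^M,
\end{align*}
where the infimum runs over finite families of points $z_i\in\Omega$ and real weights $a_i$. We call $\Omega$ degenerate if $R(\Omega)$ is singular.
\end{definition}

Lemma~\ref{lem:eq} shows that the infimum is indeed a finite quadratic form. The inputs may depend on $n$, and we use two assumptions on them:
\begin{itemize}
\item[A1)] The inputs lie in $\Omega$, and $\liminf_n n^{-1}\#\{i:x_i\in O\}>0$ for every open ball $O$ that meets $\Omega$.
\item[A2)] $\Omega$ is the closure of a bounded Lipschitz domain. The inputs lie in $\Omega$ and are quasi-uniform: $\sup_{x\in\Omega}\min_i\|x-x_i\|$ is at most a fixed multiple of $\min_{i\ne j}\|x_i-x_j\|$.
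\end{itemize}
Assumption A1) holds almost surely for independent draws from any atomless distribution with support $\Omega$, including singular distributions. Assumption A2) is the setting of \citet{utreras} and \citet{bach}, and it implies A1).

\begin{theorem}\label{thm:main}
Let $\Omega$ be nondegenerate.
\begin{enumerate}[i)]
\item Under A1), $\eta_{k_n}\to0$ and $D(\F_{k_n})\to0$ for every sequence $k_n\to\infty$ with $k_n<n$.
\item Under A2), there are constants $C$ and $k_0$ such that $D(\F_k)\le Ck^{-1/d}$ whenever $k_0\le k<n$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

By Proposition~\ref{prop:def}, TPRS then attain the Kolmogorov width, the optimal spectral and Frobenius errors and the maximal risk of the TDRB smoother up to a factor $1+o(1)$. This is uniform in $\lambda$, $\sigma$ and $L$, however slowly or quickly $k_n$ grows. The next theorem shows that nondegeneracy is necessary.

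\begin{theorem}\label{thm:converse}
Let A2) hold and let $\Omega$ be degenerate. Then there is a sequence $k_n\to\infty$ with $k_n<n$ such that
$\limsup_n\gamma_{k_n+1}\,\rho(\F_{k_n})>1$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:converse}. \end{proof}

Under A2), TPRS are therefore asymptotically optimal along all sequences $k_n\to\infty$ \emph{if and only if} $\det R(\Omega)\ne0$. It remains to see when this condition holds.

\begin{proposition}\label{prop:scales}
Let $\Omega$ be compact with nonempty interior.
\begin{enumerate}[i)]
\item If $d$ is odd, then $\Omega$ is nondegenerate.
\item If $d$ is even, then $s\Omega$ is degenerate for at least one and at most $2M$ values of $s>0$. A closed ball is degenerate if its radius is
\begin{align*}
r_{m,d}=\exp\Big(-\frac12\sum_{i=1}^{m-1}\frac1i-\frac12\sum_{i=1}^{m-d/2}\frac1i\Big).
\end{align*}
\item If $d=m=2$, then $\Omega$ is nondegenerate if it contains a disc of radius greater than $1/e$ or lies in a disc of radius less than $1/e$.
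\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:scales}. \end{proof}

\begin{remark}
We add three comments.
\begin{enumerate}[a)]
\item Earlier work: For $d=m=2$ the degenerate scales go back to \citet{costabel}, who bound their number by four. Part iii) was proved by \citet{munnier} for sets bounded by $C^{1,1}$ curves. Our proof of Proposition~\ref{prop:scales} extends his comparison with discs.
\item Units of length: The thin plate spline and the TDRB are unaffected by a change of units once $\lambda$ is adjusted. In even dimension this is false for TPRS, because of the logarithm in $G$. For $d=m=2$ and quasi-uniform inputs, TPRS are asymptotically optimal on every disc except those of radius $1/e$.
\item Convergence rates: The risk bound in the proof of \citet[Theorem~1]{bach} is uniform over $J(f_0)\le L$. On nondegenerate domains it therefore carries over to TPRS for the same $\lambda_n$ and $k_n$.
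\end{enumerate}
\end{remark}

\section{Empirical evidence}\label{sec:emp}

The simulations of \citet{bach} use $d=m=2$ and $n=1000$ uniform inputs on the unit square. The square contains a disc of radius $1/2>1/e$, so Theorem~\ref{thm:main}~i) applies. We have not run new simulations. Table~\ref{tab} converts his rounded averages of the explained prior variance into the quantity of Proposition~\ref{prop:def}~iii), which is a lower bound for the deficiency. The loss of random knots grows with $k$. The loss of TPRS is a small fraction of one basis function, in line with the theorem.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\hline
$k$&6&9&12&15&18\\ \hline
Random knots&2.2&2.9&4.8&5.9&7.4\\
TPRS&0.12&0.04&0.01&0.05&0.02\\ \hline
\end{tabular}
\caption{Shortfall in explained prior variance relative to the TDRB, divided by the gain from the next Demmler-Reinsch function. Computed from \citet[Table~1]{bach}.}\label{tab}
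\end{table}

\section{Discussion}\label{sec:disc}

On a nondegenerate support, the best basis of rank $k$ improves on Wood's construction by a vanishing fraction of one basis function. On a degenerate Lipschitz domain, it improves the worst case approximation error by a constant factor along some sequence of ranks. This has the following consequences:
\begin{itemize}
\item Choice of basis: Away from the degenerate scales there is no asymptotic gain in replacing TPRS by the TDRB under any criterion of Proposition~\ref{prop:def}. The TDRB keeps the advantage of being exactly optimal for every design, rank and unit of length.
\item Preprocessing: For $d=m=2$, degeneracy is avoided by scaling the study region to diameter at most $1/3$.
\item Checking: For a given data set, $\eta_k$ bounds what could be gained by changing the basis.
\end{itemize}
Our results concern the decomposition of the full matrix $A$. They do not cover the additional subsampling of knots that \texttt{mgcv} applies to large data sets. We do not claim that the exponent in Theorem~\ref{thm:main}~ii) is best possible. Finally, Theorem~\ref{thm:converse} does not quantify the loss at a degenerate scale. A formal boundary layer calculation, which is not a proof, suggests that it is only about one percent for $d=m=2$ on the disc.

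\appendix
\section{Appendix}\label{app}

We write $\kappa_j=1/\gamma_j$ and $\kappa_j'=1/\gamma_j(\F)$ for $j>M$. Thus $K\varphi_j=\kappa_j\varphi_j$ and $J(f)=f^tK^+f$, where $K^+$ is the Moore-Penrose inverse. Inequalities between symmetric matrices refer to quadratic forms, and $\|\cdot\|$ is the spectral norm.

\subsection{Proof of Proposition 1 (Consequences of a small deficiency)}\label{app:def}

\begin{proof}
Put $\kappa=\kappa_{k+1}$, $\F_0=P\F$ and $K_\F=(H_\F K^+H_\F)^+$. The matrix $K_\F$ has range $\F_0$ and nonzero eigenvalues $\kappa'_j$. For $v=Pv$ we have
\begin{align}\label{dual}
v^tK_\F v=\max_{f\in\F}\{2v^tf-J(f)\},
\end{align}
and the maximum over all $f\in\R^n$ is $v^tKv$. Hence $Y=K-K_\F\ge0$. Since $K_\F$ has rank $k-M$, Weyl's inequalities show that the ordered eigenvalues of $Y$ dominate $\kappa_{k+1},\dots,\kappa_n,0,\dots,0$. Taking traces, the differences sum to $D\kappa$. In particular $\|Y\|\le(1+D)\kappa$.

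i) Replacing $f_0$ by its natural interpolant does not increase $J$. Therefore
\begin{align}\label{rho}
\rho(\F)=\|(I-H_\F)K^{1/2}\|^2=\max\{\delta^tA\delta:\ \delta\perp\F,\ \|\delta\|=1\}.
\end{align}
This is at least $\kappa$ by the Courant-Fischer theorem. It is at most $\|Y\|$ because $K_\F$ vanishes on $\F^\perp$.

ii) We have $S_\lambda^\F=I-P+K_\F(K_\F+\lambda I)^{-1}$, and the same formula with $K$ gives $S_\lambda$. Hence $S_\lambda-S_\lambda^\F\ge0$. As $S_\lambda^\F$ has rank $k$, Weyl's inequalities give the domination. The differences sum to
\begin{align}\label{edf}
\tr S_\lambda^\ast-\tr S_\lambda^\F=\sum_{j=M+1}^k\frac{\lambda(\kappa_j-\kappa_j')}{(\kappa_j+\lambda)(\kappa'_j+\lambda)}\le\frac{D\kappa}{\kappa+\lambda}.
\end{align}
The factor $\kappa/(\kappa+\lambda)$ is the largest singular value of $S_\lambda-S_\lambda^\ast$. The last claim thus follows from the triangle inequality for symmetric gauge functions.

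iii) The numbers $\pi_j=\|H_\F\varphi_j\|^2$, $j>M$, sum to $k-M$. Hence
\begin{align*}
\tr\{(H_{\F_k^\ast}-H_\F)K\}=\sum_{M<j\le k}(\kappa_j-\kappa)(1-\pi_j)+\sum_{j>k}(\kappa-\kappa_j)\pi_j\ \ge0,
\end{align*}
which is the stated identity. The left side equals $D\kappa-\tr(H_\F Y)$. This proves the bound, and it also shows that $\tr(H_\F Y)\le D\kappa$.

iv) With $S=S_\lambda^\F$ we have $\mathrm{Risk}(\F)=L\|(I-S)K(I-S)\|+\sigma^2\tr(S^2)/n$. Split $Y$ into blocks according to $\F_0\oplus\F^\perp$. By the above, $\|Y_{11}\|\le D\kappa$ and $\kappa\le\|Y_{22}\|\le(1+D)\kappa$. Since $Y\ge0$, it follows that $\|Y_{12}\|\le(D+\sqrt D)\kappa$. Up to an error of norm at most $(2D+\sqrt D)\kappa$, the matrix $(I-S)K(I-S)$ is therefore block diagonal with blocks $g(K_\F)$ and $Y_{22}$, where $g(x)=\lambda^2x/(x+\lambda)^2$.

The function $g$ is $1$-Lipschitz on $[0,\infty)$, and $|\kappa_j-\kappa_j'|\le D\kappa$. So $\|(I-S)K(I-S)\|$ is within $(3D+\sqrt D)\kappa$ of $\max\{g(\kappa_{M+1}),\dots,g(\kappa_k),\kappa\}$. This maximum is the value for the TDRB and is at least $\kappa$. Finally, \eqref{edf} gives $0\le\tr\{(S_\lambda^\ast)^2\}-\tr(S^2)\le2D$, while $\tr\{(S_\lambda^\ast)^2\}\ge1$.
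\end{proof}

\subsection{Proof of Theorem 1 (Finite sample bound)}\label{app:finite}

\begin{proof}
We drop the index $k$. Let $\U=\spn(u_1,\dots,u_k)$ and
\begin{align*}
A_\U^{-1}=\sum_{j\le k}u_ju_j^t/\mu_j,\qquad C=A_\U^{-1}T,\qquad T_0=(I-H_\U)T .
\end{align*}
Then $B=T^tC$ and $W=\theta C^tC+\theta^{-1}T_0^tT_0>0$. The statement is invariant under multiplying $A$ by a positive number and under changing the polynomial basis. So we may assume
\begin{align*}
\theta=1,\qquad C^tC+T_0^tT_0=I_M,\qquad\|B^{-1}\|=\eta .
\end{align*}
For a symmetric matrix $X$, let $\tr_+X=\max_{0\le Z\le I}\tr(ZX)$ be the sum of its positive eigenvalues. This functional is monotone and subadditive, and $\tr_+(PXP)\le\tr_+X$.

\emph{Step 1: $\F$ is a graph over $\U$.} For $u\in\U$ put $\alpha=B^{-1}C^tu$ and $w=A_\U^{-1}u-C\alpha$. Then $w\in\U$, $T^tw=0$ and
\begin{align*}
f=T\alpha+Aw=u+Nu,\qquad N=T_0B^{-1}C^t .
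\end{align*}
Conversely, each element $T\alpha+Aw$ of $\F$ arises in this way from $u=H_\U T\alpha+Aw$. Since $Nu\perp\U$, we get $\dim\F=k$, $\|u\|\le\|f\|$ and $C^tu=C^tf$. Using $|\mu_j|\ge1$ for $j\le k$, we obtain
\begin{align}\label{bern}
J(f)=w^tAw=u^tA_\U^{-1}u-u^tCB^{-1}C^tu\le\|f\|^2+\eta\|C^tf\|^2 .
\end{align}
Consequently
\begin{align}\label{b1}
\sum_{j=M+1}^k(1-\kappa_j')_+\le\sum_{j=M+1}^k\{\gamma_j(\F)-1\}_+\le\eta\tr(C^tC).
\end{align}
The positive eigenvalues of $H_\F-H_\U$ are the sines of the nonzero principal angles between $\F$ and $\U$. The tangents of these angles are the nonzero singular values of $N$. Hence
\begin{align}\label{b2}
\tr_+(H_\F-H_\U)\le\eta\,\{\tr(T_0^tT_0)\tr(C^tC)\}^{1/2}\le\eta M/2 .
\end{align}

\emph{Step 2: The discarded directions.} For $g\perp\U$ put $b=T^tg$ and $\delta=g-CB^{-1}b$. Then $T^t\delta=0$, and $\delta^tAw=-b^tB^{-1}T^tw=0$ for $w\in\U\cap\ker T^t$. Thus
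\begin{align}\label{delta}
\delta\perp\F,\qquad\delta^tA\delta=g^tAg+b^tB^{-1}b,\qquad\|\delta\|^2=\|g\|^2+\|CB^{-1}b\|^2 .
\end{align}
These identities only need $\mu_k\ne0$ and the invertibility of $B$.

Now let $v=Pv$. By \eqref{dual}, $v^tYv$ is the minimum of $(v-w)^tA(v-w)$ over $w\in\U\cap\ker T^t$. Take $g=(I-H_\U)v$ and $w=v-\delta$. Then \eqref{delta} gives $v^tYv\le\|g\|^2+\eta\|T_0^tv\|^2$. As $I-H_\F=P(I-H_\F)P$, this reads
\begin{align}\label{b3}
Y-(I-H_\F)\le P(H_\F-H_\U+\eta T_0T_0^t)P .
\end{align}

\emph{Step 3: Traces.} From $K-P=(K_\F-H_{\F_0})+\{Y-(I-H_\F)\}$ we get
\begin{align*}
\sum_{j=M+1}^k(\kappa_j-1)\le\tr_+(K-P)\le\sum_{j=M+1}^k\{\kappa_j'-1+(1-\kappa_j')_+\}+\tr_+\{Y-(I-H_\F)\}.
\end{align*}
With \eqref{b1}, \eqref{b2} and \eqref{b3} it follows that
\begin{align*}
\sum_{j=M+1}^k(\kappa_j-\kappa'_j)\le\eta\tr(C^tC)+\eta M/2+\eta\tr(T_0^tT_0)=3M\eta/2 .
\end{align*}

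\emph{Step 4: The cutoff.} Passing from $k$ to $k+1$ adds $\pm q_{k+1}q_{k+1}^t$ to $B$ and $q_{k+1}q_{k+1}^t$ to $C^tC$, and $q_{k+1}q_{k+1}^t\le T_0^tT_0$. The new matrices therefore satisfy $\|B^{-1}\|\le\eta/(1-\eta)$ and $C^tC\le I$. Since $|\mu_{k+1}|=1$, the argument for \eqref{bern} applies again. It gives $J(f)\le\|f\|^2/(1-\eta)$ on the $(k+1)$-dimensional space $\F_{k+1}$. Hence $\gamma_{k+1}\le1/(1-\eta)$, and both claims follow.
\end{proof}

\subsection{Proof of Theorem 2 (Vanishing deficiency)}\label{app:main}

We begin with some potential theory. Let $\HH_\Omega$ be the closed span of the point masses $\varepsilon_x$, $x\in\Omega$, in the Sobolev space $H^{-m}(\R^d)$. By the Hahn-Banach theorem, it consists of the distributions in $H^{-m}$ that annihilate every $f\in H^m$ vanishing on $\Omega$. For $\psi\in\HH_\Omega$ the potential $G*\psi$ is locally in $H^m$, and the energy $\E(\psi,\chi)=\chi(G*\psi)$ is a continuous symmetric bilinear form on $\HH_\Omega$. We write $\E(\psi)=\E(\psi,\psi)$ and call $\psi(p)\in\R^M$ the moments of $\psi$. If the moments vanish, then \citep{duchon}
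\begin{align}\label{coercive}
\E(\psi)=J(G*\psi)=(2\pi)^{-d}\int|\widehat\psi(\xi)|^2\|\xi\|^{-2m}d\xi\ge c\|\psi\|_{H^{-m}}^2 .
\end{align}
In this subsection $c$ and $C$ denote positive constants.

\begin{lemma}[Equilibrium distributions]\label{lem:eq}
Among the elements of $\HH_\Omega$ with moments $b$ there is a unique minimizer $\psi_b$ of $\E$. It is linear in $b$, and $\E(\psi_b)$ equals the infimum in Definition~\ref{def:robin}. Moreover $G*\psi_b=p^tR(\Omega)b$ on $\Omega$, and $\E(\psi)-\E(\psi_b)=\E(\psi-\psi_b)$ for all $\psi\in\HH_\Omega$ with moments $b$.
\end{lemma}
\begin{proof}
Every moment vector is attained by weights on $M$ fixed points of $\Omega$. By \eqref{coercive}, $\E$ is an equivalent inner product on the closed subspace with zero moments. So there is a unique minimizer. It is characterized by $\E$-orthogonality to this subspace, which gives linearity and the last identity. Finite combinations of point masses are dense, and their moments can be corrected on the $M$ fixed points. Hence the two infima agree. By orthogonality, $\E(\psi_b,\chi)=\chi(p)^tR(\Omega)b$ for all $\chi\in\HH_\Omega$. Now take $\chi=\varepsilon_x$.
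\end{proof}

To $\delta\in\R^n$ we associate the measure $\widetilde\delta=n^{-1/2}\sum_i\delta_i\varepsilon_{x_i}$, which has energy $\delta^tA\delta$ and moments $T^t\delta$. Write $R=R(\Omega)$, and define $R_n(z)$ for $z\ge0$ by
\begin{align}\label{Rn}
b^tR_n(z)b=\min\{\delta^tA\delta+z\|\delta\|^2:\ T^t\delta=b\}.
\end{align}
Then $R\le R_n(0)\le R_n(z)$. The next two lemmas hold whether or not $\Omega$ is degenerate. The first uses the translation method of \citet{savare}. For regularity of this kind on smooth domains see \citet{johnson}.

\begin{lemma}[Regularity]\label{lem:reg}
Let $\Omega$ be as in A2) and fix $b$. For $0<h\le1$ and $f$ locally in $H^m$,
\begin{align*}
|\psi_b(f)|^2\le Ch\,\big(\|f\|^2_{H^m(\Omega)}+h^{-2m}\|f\|^2_{L^2(\Omega)}\big).
\end{align*}
\end{lemma}
\begin{proof}
The function $u=G*\psi_b-p^tRb$ vanishes on $\Omega$, is smooth off $\partial\Omega$ and satisfies $(-\Delta)^mu=\psi_b$. Write $u_y=u(\cdot+y)$, and let $\nabla^m$ be the tensor of derivatives of order $m$. For each boundary point there are a ball $O$ around it and a truncated open cone such that $(\Omega\cap O)+y\subset\Omega$ for all $y$ in the cone. Let $\phi\in C_c^\infty(O)$ be nonnegative and equal to one near the point.

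For $y$ in the cone, $v=\phi\,(u_y-u)$ vanishes on $\Omega$, so $\psi_b(v)=0$. Derivatives of $u_y-u$ of order less than $m$ are $O(\|y\|)$ in $L^2(O)$. The Leibniz rule therefore gives
\begin{align*}
0=\int\nabla^mu\cdot\nabla^mv=\int\phi\,\nabla^mu\cdot(\nabla^mu_y-\nabla^mu)+O(\|y\|).
\end{align*}
It follows that
\begin{align*}
\int\phi\,|\nabla^mu_y-\nabla^mu|^2=\int\phi\,(|\nabla^mu_y|^2-|\nabla^mu|^2)+O(\|y\|)=O(\|y\|),
\end{align*}
where the last step moves the translation onto $\phi$. Every small $y$ is a difference of two cone vectors of length $O(\|y\|)$. Covering $\partial\Omega$ by finitely many balls, we conclude that $\int|\nabla^mu_y-\nabla^mu|^2\le C\|y\|$ over any fixed ball, for all $\|y\|\le1$. As $\psi_b$ has compact support, this yields $\|\psi_b(\cdot+y)-\psi_b\|_{H^{-m}}^2\le C\|y\|$.

Put $\omega(\xi)=1+\|\xi\|^2$. Plancherel's theorem and averaging over $\|y\|\le h$ give
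\begin{align*}
\int\frac{|\widehat\psi_b|^2}{\omega^m+h^{-2m}}\le\int|\widehat\psi_b|^2\,\omega^{-m}\{h^2+\min(1,h^2\|\xi\|^2)\}\le Ch .
\end{align*}
The Cauchy-Schwarz inequality now proves the claim with norms over $\R^d$. Finally, $\psi_b(f)$ depends only on $f|_\Omega$, and $\Omega$ has an extension operator that is bounded on both $L^2$ and $H^m$ \citep[Chapter~VI]{stein}.
\end{proof}

\begin{lemma}[Convergence of Robin matrices]\label{lem:conv}
Under A1), $R_n(z_n)\to R$ whenever $z_n\to0$. Under A2), $\|R_n(z)-R\|\le C\max(z^{1/(2m)},n^{-1/d})$ for $0<z\le1$ and all large $n$.
\end{lemma}
\begin{proof}
Since $R_n(z)-R\ge0$, it suffices to bound $\Xi=b^t\{R_n(z)-R\}b$ for fixed $b$.

Assume A1) and let $\epsilon>0$. Choose points $z_i\in\Omega$ and weights $a_i$ with moments $b$ and energy below $b^tRb+\epsilon$, such that the vectors $p(z_i)$ span $\R^M$. Replace each $\varepsilon_{z_i}$ by the uniform distribution on the $n_i$ inputs within distance $r$ of $z_i$. As $G$ and $p$ are continuous, this changes moments and energy by $o(1)$ as $r\to0$, uniformly in $n$. For a small fixed $r$, a small change of the weights thus gives a measure $\widetilde\delta$ with moments $b$ and energy below $b^tRb+2\epsilon$. Moreover $\|\delta\|\le C\sum_i(n/n_i)^{1/2}$, which is bounded for large $n$. Hence $\limsup\Xi\le2\epsilon$.

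Assume A2) and let $\delta$ be the minimizer in \eqref{Rn}. Then $A\delta+z\delta=T\alpha$ for some $\alpha$. By Lemma~\ref{lem:eq}, the function $f=G*(\widetilde\delta-\psi_b)+p^t(Rb-\alpha)$ satisfies $n^{-1/2}f(x_i)=-z\delta_i$. Since $\widetilde\delta-\psi_b$ has zero moments,
\begin{align*}
J(f)=\E(\widetilde\delta-\psi_b)=(\widetilde\delta-\psi_b)(f)=-z\|\delta\|^2-\psi_b(f).
\end{align*}
Therefore $\Xi=J(f)+\|f\|_n^2/z=-\psi_b(f)$. Under A2) one has the sampling inequality
\begin{align*}
\|f\|_{L^2(\Omega)}^2\le C\{\|f\|_n^2+n^{-2m/d}J(f)\}
\end{align*}
for large $n$ \citep[Section~3]{utreras}. Also $\|f\|^2_{H^m(\Omega)}\le C\{J(f)+\|f\|^2_{L^2(\Omega)}\}$. Lemma~\ref{lem:reg} with $h=\max(z^{1/(2m)},n^{-1/d})$ thus gives $\Xi^2\le Ch\,\Xi$.
\end{proof}

Next we link $R_n$ to the spectrum of $A$. Let $T_1=T(T^tT)^{-1}$ and $v_j=T_1^tA\varphi_j$. Write the form $A+zI$ in the basis consisting of the columns of $T_1$ and of $\varphi_{M+1},\dots,\varphi_n$. Then $R_n(z)$ is a Schur complement, and
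\begin{align}
R_n(z)&=R_n(0)+z(T^tT)^{-1}+\sum_{j>M}\frac{z}{\kappa_j+z}\,\frac{v_jv_j^t}{\kappa_j},\label{schur1}\\
R_n(z)^{-1}&=T^t(A+zI)^{-1}T=\sum_{j=1}^n\frac{q_jq_j^t}{\mu_j+z}.\label{schur2}
\end{align}
Formula \eqref{schur1} extends $R_n$ to complex $z$ with $\operatorname{Re}z\ge0$. For such $z$, the matrix $R_n(z)$ is invertible exactly when $A+zI$ is, and then \eqref{schur2} holds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=k_n\to\infty$. Since $\sum_j\mu_j^2\le\sup_{\Omega-\Omega}G^2$, we have $\theta\le Ck^{-1/2}$. By Lemma~\ref{lem:conv}, $\epsilon_n=\|R_n(\theta)-R\|\to0$. So $R_n(0)$ and $A$ are eventually invertible, and $\theta>0$.

For matrices $X_j\ge0$ and complex numbers $a_j$, the Cauchy-Schwarz inequality gives $\|\sum a_jX_j\|\le\max|a_j|\,\|\sum X_j\|$. We apply this to \eqref{schur1} at the imaginary point $z=\mathrm i\theta$, using $|\kappa_j+\mathrm i\theta|\ge(\kappa_j+\theta)/\sqrt2$. We obtain $\|R_n(\mathrm i\theta)-R\|\le(1+\sqrt2)\epsilon_n$. Hence $R_n(\mathrm i\theta)^{-1}=R^{-1}+O(\epsilon_n)$. Real and imaginary parts in \eqref{schur2} give
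\begin{align*}
\sum_j\frac{\mu_j\,q_jq_j^t}{\mu_j^2+\theta^2}=R^{-1}+O(\epsilon_n),\qquad V:=\sum_j\frac{\theta\,q_jq_j^t}{\mu_j^2+\theta^2}=O(\epsilon_n).
\end{align*}
We compare with \eqref{BW} term by term. Here $T^tT=\sum_jq_jq_j^t$, $|\mu_j|\ge\theta$ for $j\le k$, and $|\mu_j|\le\theta$ for $j>k$. This shows that $W_k\le2V$, and that $B_k$ differs from the first sum by a matrix between $-V$ and $V$. Thus $B_k^{-1}\to R$ and $\eta_k\le C\epsilon_n$, where $C$ depends only on $R$ once $\epsilon_n$ is small. Theorem~\ref{thm:finite} proves i).

As the sequence was arbitrary, there is a $k_0$ such that $\eta_k\le\min\{1/2,C\|R_n(\theta)-R\|\}$ whenever $k_0\le k<n$. Under A2) we have $\gamma_{k+1}\ge ck^{2m/d}$ (\citealp[Theorem~5.3]{utreras}; \citealp[Lemma~1]{bach}). Theorem~\ref{thm:finite} then gives $\theta\le Ck^{-2m/d}$. By Lemma~\ref{lem:conv}, $\eta_k\le Ck^{-1/d}$, which proves ii).
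\end{proof}

\subsection{Proof of Theorem 3 (Failure at degenerate scales)}\label{app:converse}

Degeneracy makes the resolvent \eqref{schur2} blow up at least like a power of $1/z$. We show that asymptotic optimality would force slower growth than any power.

We use the following Weyl law (\citealp{widom}; see also \citealp{birman}). Let $\nu$ be a probability measure with bounded density and compact support. Let $G_0$ be real, even and integrable, with Fourier transform asymptotic to $\|\xi\|^{-2m}$. Then the $j$-th positive eigenvalue of the integral operator with kernel $G_0(x-y)$ on $L^2(\nu)$ is asymptotic to a positive multiple of $j^{-2m/d}$. This applies to $G$ after multiplication by a smooth even cutoff that equals one near $\Omega-\Omega$.

\begin{proof}
Suppose the claim is false. A diagonal argument then gives
\begin{align}\label{hyp}
\limsup_{k\to\infty}\ \limsup_{n\to\infty}\ \gamma_{k+1}\rho(\F_k)\le1 .
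\end{align}

\emph{Step 1: The limit operator.} Pass to a subsequence along which the empirical distribution of the inputs converges weakly to some $\nu$. By quasi-uniformity, $\nu$ has a bounded density and support $\Omega$. Let $\mathcal A$ be the integral operator with kernel $G(x-y)$ on $L^2(\nu)$. It is compact and self-adjoint, and by \eqref{coercive} it has at most $M$ negative eigenvalues. It is also injective: if $G*(f\nu)$ vanishes on $\Omega$, then applying $(-\Delta)^m$ in the interior gives $f=0$.

From now on $\mu_j$ and $u_j$ denote the eigenpairs of $\mathcal A$, ordered by modulus, and $q_j=\int pu_j\,d\nu$. The Weyl law gives $\mu_{j+1}/\mu_j\to1$.

The quantities $\tr A^r$ for $r\ge2$ and $T^tA^rT$ for $r\ge0$ are integrals of continuous functions against products of the empirical distribution. So they converge to their counterparts for $\mathcal A$. By the method of moments, the nonzero eigenvalues of $A$ converge with multiplicities to those of $\mathcal A$. Likewise, the finite $n$ versions of the matrix measure $\sum_jq_jq_j^t\varepsilon_{\mu_j}$ converge weakly to it.

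For small $z>0$ we may therefore pass to the limit in \eqref{schur2}. By Lemma~\ref{lem:conv}, the matrix $Q(z)=\sum_jq_jq_j^t/(\mu_j+z)$ is invertible and
\begin{align}\label{Q}
R\le Q(z)^{-1}\le R+O(z^{1/(2m)})\,I .
\end{align}
Take $s$ so large that $e^{-s}$ is below the moduli of all negative eigenvalues, and put
\begin{align*}
B(s)=\sum_{|\mu_j|>e^{-s}}\frac{q_jq_j^t}{\mu_j},\qquad\Gamma(s)=e^{-s}\sum_{|\mu_j|>e^{-s}}\frac{q_jq_j^t}{\mu_j^2}.
\end{align*}
For $\mu_j>0$ let $s_j=-\log\mu_j$ and $\Delta_j=q_jq_j^t/\mu_j$. Then $B(s)$ is nondecreasing, with jumps $\Delta_j$ at the points $s_j$.

\emph{Step 2: The inertia of $B(s)$.} Let $\N$ be the span of the eigenvectors of $R$ with negative eigenvalues, and let $c_1=1/(\|R\|+1)$. By \eqref{Q}, for small $z$ all eigenvalues of $Q(z)$ have modulus at least $c_1$. Exactly $\dim\N$ of them are negative, and the span of their eigenvectors tends to $\N$ as $z\to0$. Dropping the terms with $0<\mu_j\le e^{-s}$ from $Q(z)$ and letting $z\to0$ gives $B(s)\le-c_1I$ on $\N$. In particular, $\sum_j\Delta_j$ converges as a quadratic form on $\N$.

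On the other hand, for a fixed small $z$,
\begin{align*}
Q(z)\le B(s)+z^{-1}\sum_{|\mu_j|\le e^{-s}}q_jq_j^t ,
\end{align*}
and the last sum tends to zero as $s\to\infty$. For large $s$, the remaining $M-\dim\N$ eigenvalues of $B(s)$ are thus at least $c_1/2$. Hence $\|B(s)^{-1}\|\le2/c_1$.

For each large $s$ we can therefore choose a basis $X=(X_+,X_-)$ of $\R^M$ such that $X_-$ spans $\N$ and $X^tB(s)X=\diag(I,-I)$. We call it adapted to $s$. The columns of $X_-$ are bounded uniformly in $s$. So are those of $X_+$, because $X_+X_+^t=B(s)^{-1}+X_-X_-^t$. Since $\Gamma(s)\le B(s)+2\sum_{\mu_j<0}q_jq_j^t/|\mu_j|$, there is a constant $C_0$ with $X^t\Gamma(s)X\le C_0I$.

\emph{Step 3: A consequence of optimality.} Fix $0<c<1$ and put
\begin{align*}
Z(s)=B(s)^{-1}\{B(s)-(1+c)\Gamma(s)\}B(s)^{-1}.
\end{align*}
We claim that for all large $s\notin\{s_j\}$ and every bounded interval $\mathcal I\subset(s,\infty)$,
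\begin{align}\label{key}
\sum_{s_j\in\mathcal I}\frac{\tr\{Z(s)\Delta_j\}}{(1+c)e^{s_j-s}-1}\le M .
\end{align}
Let $k=\#\{j:|\mu_j|>e^{-s}\}$. By Cauchy interlacing, $1/\gamma_{k+1}$ is at most the $(k-M+1)$-th largest eigenvalue of $A$. Together with \eqref{hyp} and $\mu_{k-M+1}/\mu_{k+1}\to1$, this gives $\rho(\F_k)\le(1+c)e^{-s}$ if first $s$ and then $n$ is large.

Let $Z_n$ be the finite $n$ version of $Z(s)$, which exists for large $n$ by Step 2. By \eqref{rho} and \eqref{delta},
\begin{align*}
g^tTZ_nT^tg\le g^t\{(1+c)e^{-s}I-A\}g\qquad\text{for all }g\perp\U .
\end{align*}
Restrict both forms to the span of the eigenvectors of $A$ whose eigenvalues converge to the $\mu_j$ with $s_j\in\mathcal I$. The right form is diagonal and positive definite there. Relative to it, the left form has rank at most $M$ and eigenvalues at most one, so its trace is at most $M$. Letting $n\to\infty$ proves \eqref{key}.

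\emph{Step 4: Slow growth.} Fix $L\ge1$ with $2C_0e^{1-L}\le1/4$, and put $\Lambda=e^{2ML}$. Let $0<\epsilon<1$. We claim that for all large $l$,
\begin{align}\label{induct}
|\det B(l)|\le\Lambda\,|\det B(l-L)|\quad\Longrightarrow\quad|\det B(l+L)|\le e^{2\epsilon}\,|\det B(l)| .
\end{align}
Put $a=1/(20\Lambda^2)$ and $w(c)=\int_0^1\{(1+c)e^x-1\}^{-1}dx$. Since $w(c)\to\infty$ as $c\to0$, we can fix $c\le1/(12\Lambda)$ with $\epsilon\,a\,w(c)\ge(L+1)(M+1)$.

We work in the basis adapted to $l-L$. This affects neither \eqref{key} nor \eqref{induct}. Superscripts denote blocks, and $o(1)$ refers to $l\to\infty$. Let $\Delta(s)=B(s)-B(l-L)\ge0$. By Step 2, $\Delta(s)^{--}=o(1)$ uniformly in $s\ge l-L$. Taking the Schur complement of the negative block gives
\begin{align*}
|\det B(l)|\ge\{1-o(1)\}\{1+\tr\Delta(l)^{++}\}.
\end{align*}
So the hypothesis of \eqref{induct} implies $\tr\Delta(l)^{++}\le2\Lambda-1$.

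If the sum of $\tr\Delta_j^{++}$ over $s_j\in[l,l+L)$ is at most one, put $s_\ast=l+L$ and $\mathcal I_\ast=[l,l+L)$. Otherwise let $\mathcal I_\ast=[l,s_\ast]$ be the shortest interval of this form on which the sum exceeds one. In both cases $\tr\Delta(s)^{++}\le2\Lambda$ for $l-1<s<s_\ast$. Positivity then gives $\Delta(s)^{+-}=o(1)$ and $\|\Delta(s)\|\le3\Lambda$. Hence, uniformly for these $s$,
\begin{align*}
B(s)=\diag\{B(s)^{++},-I\}+o(1),\qquad I\le B(s)^{++}\le3\Lambda I .
\end{align*}
Moreover $\Gamma(s)\le e^{1-L}\Gamma(l-L)+\Delta(s)$, so that
\begin{align*}
B(s)-(1+c)\Gamma(s)\ge\diag(I,-I)-c\Delta(s)-2C_0e^{1-L}I\ge\diag(\tfrac12I,-\tfrac32I).
\end{align*}
The last two displays show that $Z(s)\ge\diag(aI,-2I)$ for large $l$.

Insert this into \eqref{key} with $\mathcal I=\mathcal I_\ast\cap(s,\infty)$ and integrate over $l-1<s<s_\ast$. The negative blocks contribute $o(1)$, because the denominators are at least $c$. For each $s_j\in\mathcal I_\ast$ the range of integration contains $(s_j-1,s_j)$. Therefore
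\begin{align*}
a\,w(c)\sum_{s_j\in\mathcal I_\ast}\tr\Delta_j^{++}\le(L+1)\{M+o(1)\}.
\end{align*}
The sum is thus at most $\epsilon<1$, which forces $\mathcal I_\ast=[l,l+L)$. Consequently $B(l)$ and $B(l+L)$ are bounded and block diagonal up to $o(1)$, with negative blocks $-I+o(1)$. Their positive blocks are at least $I$ and differ by a nonnegative matrix of trace at most $\epsilon$. The ratio of their determinants is therefore at most $e^\epsilon+o(1)$, which proves \eqref{induct}.

\emph{Step 5: Contradiction.} We have $\|B(s)\|=O(e^s)$, and $|\det B(s)|$ is bounded below by Step 2. So the hypothesis of \eqref{induct} holds for infinitely many multiples $l$ of $L$. Since $e^{2\epsilon}\le\Lambda$, induction shows that its conclusion holds for all large multiples of $L$. As $B(s)$ is monotone and has a bounded inverse, we get
\begin{align*}
\sum_{\mu_j>z}\|q_j\|^2/\mu_j=O(z^{-2\epsilon})\qquad\text{as }z\to0 .
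\end{align*}
Choose $2\epsilon<1/(2m)$. Splitting $(0,z]$ into dyadic intervals, we find that the largest eigenvalue of $Q(z)$ is at most
\begin{align*}
\sum_{\mu_j>z}\frac{\|q_j\|^2}{\mu_j}+\sum_{i\ge0}2^{-i}\sum_{\mu_j>2^{-i-1}z}\frac{\|q_j\|^2}{\mu_j}=O(z^{-2\epsilon}).
\end{align*}
But $R$ is singular. By \eqref{Q}, the invertible matrix $Q(z)^{-1}$ has a positive eigenvalue of size $O(z^{1/(2m)})$. This is a contradiction for small $z$.
\end{proof}

\subsection{Proof of Proposition 2 (Degenerate scales)}\label{app:scales}

\begin{proof}
Clearly $R(\Omega')\le R(\Omega)$ if $\Omega\subset\Omega'$. The inequality is strict if $\Omega$ lies in the interior of $\Omega'$. Indeed, suppose the two forms agree at $b$. By Lemma~\ref{lem:eq} the two minimizers coincide, so $G*\psi_b$ is a polynomial of degree less than $m$ near the support of $\psi_b$. Applying $(-\Delta)^m$ gives $\psi_b=0$ and hence $b=0$.

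A translation of $\Omega$ changes $R(\Omega)$ by a congruence. For odd $d$ the same holds for dilations. For even $d$, the matrix $R(s\Omega)$ is congruent to the matrix $R_\tau$ obtained in Definition~\ref{def:robin} from the kernel $G+\tau c_{m,d}\|\cdot\|^{2m-d}$, where $\tau=\log s$.

i) The signs of the ordered eigenvalues of $R$ are the same for all balls. The $i$-th eigenvalue of $R(\Omega)$ lies strictly between those of a small ball and of a large ball. So it is not zero.

ii) We first show that the ball of radius $r_0=r_{m,d}$ is degenerate. Put $\ell=m-d/2$, $r=\|x\|$ and $a_\ell=\frac12\sum_{i\le\ell}1/i$. Let $h\ne0$ be a homogeneous harmonic polynomial of degree $\ell$. For radial functions $g$ we have the classical identities
\begin{align*}
h(\partial)g=h(x)\,(r^{-1}\partial_r)^\ell g,\qquad\Delta(hg)=h\,\{g''+(2m-1)g'/r\}.
\end{align*}
Hence $h(\partial)G$ is a nonzero multiple of $h(x)(\log r+a_\ell)$. For $1\le i\le m-1$, the function $\Delta^ih(\partial)G$ is a nonzero multiple of $h(x)r^{-2i}$ away from the origin. Define $u=0$ for $r\le r_0$ and
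\begin{align*}
u(x)=h(x)\Big\{\log\frac r{r_0}-\frac12\sum_{i=1}^{m-1}\frac{(1-r_0^2/r^2)^i}{i}\Big\}\qquad\text{for }r>r_0 .
\end{align*}
By the Taylor series of the logarithm, the bracket vanishes to order $m$ at $r_0$. So $u$ is locally in $H^m$. By the choice of $r_0$, the bracket equals $\log r+a_\ell$ plus a combination of $r^{-2},\dots,r^{-2(m-1)}$. Thus $u$ differs from a combination of derivatives of $G$ by a distribution with compact support.

It follows that $u=G*\psi$, where $\psi=(-\Delta)^mu\in H^{-m}$ is nonzero and supported on the sphere $r=r_0$. A function in $H^m$ that vanishes on the ball is a limit of dilates that vanish near the ball. Hence $\psi$ belongs to the space $\HH$ of the ball. Its potential vanishes on the ball, so $\psi$ is $\E$-orthogonal to this whole space. By \eqref{coercive} its moment vector $b$ is nonzero. Thus $\psi=\psi_b$ and $Rb=0$.

Each ordered eigenvalue of the Robin matrix of a centred ball decreases strictly with the radius. It therefore has a constant nonzero sign for small radii, and also for large radii. For an eigenvalue that vanishes at $r_0$, these signs differ. By comparison with inscribed and circumscribed balls, $R(s\Omega)$ is nonsingular for small and for large $s$, with different numbers of negative eigenvalues in the two cases.

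Every monomial of $\|x-y\|^{2m-d}$ has degree less than $m$ in $x$ or in $y$. So the energy of a distribution with zero moments does not depend on $\tau$. Minimizing over such distributions, we see that the entries of $R_\tau$ are polynomials in $\tau$ of degree at most two. Hence $\det R_\tau$ is a nonzero polynomial of degree at most $2M$. It has a real zero because the inertia changes.

iii) Here $r_0=1/e$ and $M=3$. A point mass at the centre of a disc has energy $G(0)=0$. By strict monotonicity, the smallest eigenvalue is thus negative for every radius. The choices $h(x)=x^{(1)}$ and $h(x)=x^{(2)}$ of the two coordinate functions show that the other two eigenvalues vanish at radius $1/e$. They are positive for smaller radii and negative for larger radii. In both cases of iii), $\Omega$ lies between two discs with the same nonzero signs.
\end{proof}

\end{document}
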